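\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{A $\log N$ Threshold for Non-Wigner Statistics in Unitarily Invariant Ensembles with a Nearly Gaussian Submatrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Non-extensive random matrix theory seeks a transition from Wigner to Poisson statistics by keeping basis invariance and giving up the independence of the matrix elements. We ask how much of the independence has to go. We consider unitarily invariant $N\times N$ ensembles that approach the Gaussian unitary ensemble in total variation once $r_N$ rows and the corresponding columns are deleted. Let $\Pi$ be any stationary ergodic point process of unit density other than the sine process. We prove that such an ensemble can have the energy-averaged local statistics $\Pi$ throughout the bulk if and only if $r_N/\log N\to\infty$. This covers the Poisson process and the renewal process with the Tsallis spacing law. If $r_N=O(\log N)$, no fixed energy window in the bulk is Poissonian. If $r_N=o(\log N)$, every such window has sine statistics.
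\end{abstract}
\maketitle

\section{INTRODUCTION}

The Gaussian ensembles of random matrix theory (RMT) rest on two postulates, invariance under a change of basis and independence of the matrix elements. Porter and Rosenzweig showed that together they leave no freedom beyond a shift and a scale \cite{PR,mehta}. A model for the passage from Wigner to Poisson statistics must therefore abandon one of them. Non-extensive RMT \cite{toscano,bertuola,abul} abandons independence. It maximizes the Tsallis entropy \cite{tsallis} and, for entropic index $q>1$, arrives at a Gaussian matrix with a random variance. Abul-Magd \cite{abul} found that the squares of any two elements are then correlated, and that the spacing distribution moves towards the Poisson law without reaching it. The whole matrix loses its independence, and the transition is still incomplete. It is natural to ask how small a part of the matrix would have sufficed.

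Invariant ensembles with Poisson statistics are well known, for example that of Moshe, Neuberger and Shapiro \cite{MNS}. The simplest one rotates independent eigenvalues by a Haar unitary matrix. Gu et al.\ \cite{gu} showed that ensembles of this kind cannot be distinguished from the Gaussian unitary ensemble (GUE) by efficient quantum algorithms with black-box access. Their elements are far from independent, however: with independent, identically distributed eigenvalues of finite variance, two diagonal elements have correlation coefficient $1/2$. Meckes and Meckes \cite{MM} proved that small submatrices of a randomly rotated fixed spectrum are approximately Gaussian, under conditions on the spectrum. Metcalfe \cite{metcalfe} obtained sine statistics after a positive fraction of the rows is deleted, and Himwich \cite{himwich} studied the operation of appending Gaussian rows. Two further works are close to ours in their ideas. Baik \cite{baik} showed that a potential oscillating on the scale of the level spacing changes the local correlations of the circular unitary ensemble. Lagarias and Rodgers \cite{LR} showed that a process on a lattice can have the same low-frequency correlations as the sine process.

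In this paper we answer the question for the unitary symmetry class. We count the rows that must be deleted from an invariant matrix before the rest becomes indistinguishable from a GUE matrix by any test. The number needed for Poisson statistics is just beyond order $\log N$, and the same number allows any ergodic level statistics.

\section{INVARIANT ENSEMBLES WITH A NEARLY GAUSSIAN SUBMATRIX}

Let $G$ be an $N\times N$ GUE matrix, with density proportional to $\exp(-\frac N2\Tr G^2)$ and limiting level density $\rho(E)=\frac1{2\pi}\sqrt{(4-E^2)_+}$. A random Hermitian matrix $H$ is \emph{invariant} if $U^\dagger HU$ has the law of $H$ for every unitary $U$. Let $H^{(r)}$ be obtained by deleting the last $r$ rows and columns. By invariance, any other $r$ indices give the same law. Since $H^{(r)}$ is itself invariant, independence of its elements would make it Gaussian. We therefore measure the loss of independence by the total variation distance
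\begin{equation}
\delta_N(r)=d_{\rm TV}\bigl(H^{(r)},G^{(r)}\bigr).
\end{equation}
It is non-increasing in $r$, and $H$ and $G$ can be coupled so that $H^{(r)}=G^{(r)}$ with probability $1-\delta_N(r)$.

Up to a constant factor, the Tsallis unitary ensemble is $\sigma G$, where $m/\sigma^2$ is an independent $\chi^2$ variable with $m=2/(q-1)-N^2$ degrees of freedom \cite{abul}. For fixed $m$, even $\delta_N(N-1)$ stays away from zero.

\subsection{Local statistics and results}

A \emph{window} is a compact interval $I\subset(-2,2)$ of positive length, and $\langle\cdot\rangle_I$ is the uniform average over $E\in I$. For a spectrum $x_1,\dots,x_N$ put
\[
X_E(g)=\sum_j g\bigl(N\rho(E)(x_j-E)\bigr).
\]
For a point process, $X(g)$ is the sum of $g$ over its points. Throughout, $\Pi$ denotes a stationary point process of unit density. A sequence of ensembles has \emph{local statistics $\Pi$ in $I$} if
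\begin{equation}\label{def}
\bigl\langle e^{-X_E(g)}\bigr\rangle_I\longrightarrow \E_\Pi\, e^{-X(g)}\quad\text{in probability}
\end{equation}
for every $0\le g\in C_c^\infty(\mathbb R)$. This is a property of a typical single spectrum. The GUE has the local statistics of the sine process, the determinantal process with kernel $\sin\pi(s-t)/\pi(s-t)$.

\begin{theorem}
Let $\Pi$ be ergodic and different from the sine process, and let $0\le r_N<N$. Invariant ensembles with $\delta_N(r_N)\to0$ and local statistics $\Pi$ in every window exist if and only if $r_N/\log N\to\infty$. In that case they can be chosen with density proportional to $e^{-\Tr V_N(H)}$, $V_N$ smooth, and with $\delta_N(r_N)=O(N^{-M})$ for every $M$.
\end{theorem}

\begin{theorem}
Consider invariant ensembles with $\delta_N(r_N)\to0$.

(a) If $r_N=o(\log N)$, they have sine statistics in every window. Here $o(\log N)$ cannot be replaced by $O(\log N)$.

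(b) Suppose that $r_N\le c\log N$ and that they have local statistics $\Pi$ in some window. For each $k$ there is $b=b(c,k)>0$ such that $\E_\Pi X(g)^k=\E_{\rm sine}X(g)^k$ for all real $g$ whose Fourier transform $\hat g$ is smooth and supported in $[-b,b]$. In particular, $\Pi$ is not the Poisson process.
\end{theorem}

Theorem 1 applies to the Poisson process and to the randomly shifted picket fence. It also applies to the stationary renewal process with the Tsallis spacing law of Ref.\ \cite{abul}, which is proportional to $s^2(1+a_ms^2)^{-(m+3)/2}$, with $m>1$ and mean one.

We shall often use the deterministic bounds
\begin{equation}\label{det}
\Bigl\langle \frac1{1+N^2\rho(E)^2(x-E)^2}\Bigr\rangle_I\le \frac{C_I}N,
\qquad
\bigl\langle |X_E(g)|\bigr\rangle_I\le C_I\sup_t\,(1+t^2)|g(t)| .
\end{equation}
The first holds for every real $x$ and implies the second. They show that it suffices to check (\ref{def}) on a countable dense family of pairs $(g,I)$. They also show that (\ref{def}) is equivalent to the following: for every real Schwartz function $g$, the law of $X_E(g)$ under $\langle\cdot\rangle_I$ converges weakly, in probability, to that of $X(g)$. Here again a dense set of $g$ suffices.

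\subsection{Facts about the GUE}

Let $\phi_j$ be the orthonormal Hermite functions,
\[
\mathcal A\phi_j=e_j\phi_j,\qquad \mathcal A=-N^{-2}\partial_x^2+x^2/4,\qquad e_j=(j+\tfrac12)/N .
\]
Let $P$ be the orthogonal projection onto $\mathcal H_N=\operatorname{span}(\phi_0,\dots,\phi_{N-1})$. For any finite list $x$ of real numbers put $s_x(z)=N^{-1}\sum_j(z-x_j)^{-1}$, and let $s_\rho(z)=\int\rho(t)(z-t)^{-1}dt$. We use three known facts.

(G1) The kernel of $P$, which is the GUE correlation kernel, is $O(N)$ everywhere and $O(1)$ on a product of two disjoint windows. Rescaled around $E$ by $N\rho(E)$, it converges locally uniformly to the sine kernel, uniformly for $E$ in a window \cite{mehta,DKMVZ}.

(G2) The probability that the fraction of levels in a window $J$ differs from $\int_J\rho$ by a fixed amount is $O(e^{-c'N^2})$ for some $c'>0$ \cite{BG}.

(G3) For the GUE spectrum, $\E|s_x(z)-s_\rho(z)|^p\le (Cp)^{p/2}(N\im z)^{-p}$ for all $p\ge1$, $|\re z|\le2$ and $0<\im z\le\eta_0$, with absolute constants $C,\eta_0>0$ (Theorem 1.1 and Remark 1.3 of Ref.\ \cite{BMP}).

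\subsection{Distribution of a submatrix}

Let $W$ be a function on $\mathbb R$ lying between two positive constants. The \emph{$W$-ensemble} has density proportional to $\det W(H)$ relative to the GUE. The operator $T=PWP$ is invertible on $\mathcal H_N$. For $i<N$ define
\[
u_i=WT^{-1}\phi_i=\phi_i+\sum_{j\ge N}c_{ij}\phi_j ,
\]
and write $(i)_r=i(i-1)\cdots(i-r+1)$.

\begin{lemma}
For the $W$-ensemble,
\[
1+4\delta_N(r)^2\le\exp\Bigl(\sum_{i<N\le j}\frac{(i)_r}{(j)_r}\,c_{ij}^2\Bigr).
\]
\end{lemma}

\noindent\textit{Proof.} For a set $S$ of $N$ non-negative integers let
\[
\Psi_S=\det[\phi_s(x_j)]_{s\in S}\big/\det[\phi_s(x_j)]_{s<N}.
\]
These are the multivariate Hermite polynomials \cite{BF}, and they are orthonormal for the GUE. Write $S=\{\lambda_j+N-j\}$, and let $\mathsf s_\lambda(H)=\det[x_j^s]_{s\in S}/\Delta(x)$ be the Schur polynomial, where $\Delta$ is the Vandermonde determinant. On invariant functions the matrix Laplacian $\nabla^2$ acts as $\Delta^{-1}(\sum_j\partial_j^2)\Delta$. Also, $e^{-\partial^2/2N}x^s$ is the monic Hermite polynomial, of squared norm $s!N^{-s}$. Hence
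\[
e^{-\nabla^2/2N}\mathsf s_\lambda=\gamma_S\Psi_S,\qquad
\gamma_S^2=N^{-|\lambda|}\prod_{s\in S}s!\Big/\prod_{s<N}s! .
\]

Averaging over a Gaussian coordinate cancels the backward heat operator in that coordinate and sets the coordinate to zero. Now $\mathsf s_\lambda(G^{(r)}\oplus0)$ equals $\mathsf s_\lambda(G^{(r)})$ if $S\supset\{0,\dots,r-1\}$, and vanishes otherwise. Thus the functions $\E[\Psi_S(G)\,|\,G^{(r)}]$ are zero or multiples of distinct Hermite polynomials of $G^{(r)}$, and they are orthogonal. Suppose that $S$ arises from $\{0,\dots,N-1\}$ by removing a set $\mathcal I$ and adding a set $\mathcal J$. Comparing the constants $\gamma$ in dimensions $N-r$ and $N$, we find the squared norm $\prod_{i\in\mathcal I}(i)_r/\prod_{j\in\mathcal J}(j)_r$.

By Andr\'eief's identity, $\E\det W(G)=\det T$. The normalized density of the $W$-ensemble is therefore $f=\det[u_i(x_j)]/\det[\phi_i(x_j)]$. Its coefficient on $\Psi_S$ is $\pm\det[c_{ij}]_{\mathcal I\times\mathcal J}$. With $\mathsf M_{ij}=c_{ij}\sqrt{(i)_r/(j)_r}$, the Cauchy--Binet formula gives
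\[
\E\bigl(\E[f\,|\,G^{(r)}]^2\bigr)=\det(1+\mathsf M\mathsf M^T)\le e^{\Tr \mathsf M\mathsf M^T}.
\]
Finally $2\delta_N(r)=\E\bigl|\E[f\,|\,G^{(r)}]-1\bigr|$, and the Cauchy--Schwarz inequality completes the proof. $\square$

\section{ABOVE THE THRESHOLD}

The factor $(i)_r/(j)_r$ in Lemma 1 is small unless $j-i$ is at most of order $N/r$. We now construct weights that change the local statistics completely but have negligible $c_{ij}$ in that range.

\subsection{An oscillating weight}

Fix an integer $L\ge1$ and put $\ell=L+\frac12$. Fix a strictly positive trigonometric polynomial $w$ of period one, and a smooth $\chi:\mathbb R\to[0,1]$ supported in the interior of a window $K$. Put
\[
w_x(t)=1-\chi(x)+\chi(x)w(t),\qquad \theta(x)=\frac N\ell\int_0^x\rho .
\]
Let $\kappa(x)$ be the minimum of $\int_0^1|Q|^2w_x\,dt$ over all $Q(t)=1+\sum_{n=1}^LQ_ne^{-2\pi int}$, and let $Q_x$ be the minimizer. This is Szeg\H{o}'s extremal problem. Its normal equations say that
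\begin{equation}\label{szego}
\frac{w_x(t)Q_x(t)}{\kappa(x)}=1+\sum_{n\notin[0,L]}b_n(x)e^{-2\pi int},
\end{equation}
with a finite sum. The coefficients $Q_n(x)$ and $b_n(x)$ are smooth and vanish where $\chi$ does. We take
\begin{equation}\label{W}
W(x)=w_x(\theta(x))/\kappa(x).
\end{equation}
This function equals one outside $K$, and it lies between positive constants independent of $N$.

\begin{proposition}
For the weight (\ref{W}) there is $\tau>0$ such that, for all $r<N$ and all $M$,
\[
\delta_N(r)^2\le CN(1+\tau)^{-r}+C_MN^{-M}.
\]
The constants may depend on $L$, $w$ and $\chi$.
\end{proposition}

\noindent\textit{Proof.} We begin with a non-stationary phase estimate. Let $b$ be smooth and supported in $K$, and let $\varphi$ be real. Assume that $b$, $\varphi'$ and each of their derivatives are bounded on $K$ uniformly in $N$. If $d=\varphi'^2+x^2/4-e_j$ satisfies $|d|\ge\tau$ on $K$, then
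\begin{equation}\label{nonstat}
|(\phi_j,be^{iN\varphi})|\le C_M(N+j)^{-M}.
\end{equation}
Indeed, $(\mathcal A-e_j)(d^{-1}be^{iN\varphi})=(b-N^{-1}\tilde b)e^{iN\varphi}$, where $\tilde b$ and its derivatives are $O(1/(1+e_j))$. The left side is orthogonal to $\phi_j$, so $b$ may be replaced by $N^{-1}\tilde b$. Iteration gives (\ref{nonstat}).

Next consider
\[
\Sigma_n(x,e)=\Bigl(\sqrt{e-x^2/4}-2\pi n\rho(x)/\ell\Bigr)^2+x^2/4 .
\]
Since $\pi\rho=\sqrt{1-x^2/4}$, we have $\Sigma_n(x,1)=1+\pi^2\rho^2[(1-2n/\ell)^2-1]$. We can therefore choose $\tau>0$ such that, for $x\in K$ and $1-\tau\le e\le1$, we have $e>x^2/4$ and
\begin{equation}\label{gap}
\Sigma_n\le1-\tau\quad(1\le n\le L),\qquad \Sigma_n\ge1+3\tau\quad(n\notin[0,L]).
\end{equation}

Let $(1-\tau)N\le i<N$. The Liouville--Green expansion (Ref.\ \cite{olver}, Chap.\ 10) gives $\phi_i=\re\phi_i^++O(N^{-M})$ on $K$. Here $\phi_i^+$ has the form $\alpha e^{iN\varphi}$ with $\varphi'=\sqrt{e_i-x^2/4}$. The amplitude $\alpha$ and each of its derivatives are bounded uniformly in the index and in $N$, because $\|\phi_i\|_2=1$. Define
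\[
\psi_i=\phi_i+\re\bigl[(Q_x(\theta(x))-1)\phi_i^+\bigr].
\]
By (\ref{szego}), with an error measured in $L^2$,
\[
W\psi_i=\phi_i+\re\sum_{n\notin[0,L]}b_ne^{-2\pi in\theta}\phi_i^++O(N^{-M}).
\]
For the phase of $e^{-2\pi in\theta}\phi_i^+$, the function $d$ in (\ref{nonstat}) is $\Sigma_n(x,e_i)-e_j$. Hence (\ref{gap}) yields
\[
\|(1-P)\psi_i\|_2=O(N^{-M}),\qquad \|P'(W\psi_i-\phi_i)\|_2=O(N^{-M}),
\]
where $P'$ projects onto the $\phi_j$ with $j\le(1+\tau)N$. It follows that $TP\psi_i=\phi_i+O(N^{-M})$. Since $T^{-1}$ is uniformly bounded, $u_i=W\psi_i+O(N^{-M})$. Therefore
\[
\sum_{N\le j\le(1+\tau)N}c_{ij}^2=O(N^{-2M}).
\]

For all remaining pairs $i<N\le j$ we have $(i)_r/(j)_r\le(i/j)^r\le(1+\tau)^{-r}$. Also $\sum_jc_{ij}^2\le\|u_i\|_2^2\le C$. Lemma 1 and $\delta_N\le1$ give the result. $\square$

\subsection{Prescribing the level statistics}

Let $\Gamma\subset\mathbb R$ be an $\ell$-periodic set with $L+1$ points per period, and let $\Pi_\Gamma$ be its uniformly random translate. Call $\ell\theta(x)$ the unfolded position of $x$, and call $x$ a \emph{site} if $\ell\theta(x)\in\Gamma$. There are slightly more sites than levels. We show that a sharply peaked $w$ puts one level at almost every site.

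\begin{lemma}
Let $\chi=1$ near a window $J$. There is a choice of $w$ such that, for every window $I$ in the interior of $J$ and every $0\le g\in C_c^\infty$,
\[
\limsup_{N\to\infty}\E\Bigl|\bigl\langle e^{-X_E(g)}\bigr\rangle_I-\E_{\Pi_\Gamma}e^{-X(g)}\Bigr|\le C_{g,I}/\ell .
\]
The constant depends only on $g$ and $I$.
\end{lemma}

\noindent\textit{Proof.} Let $\nu$ be the sum of unit masses at the $L+1$ points of $\Gamma/\ell$ modulo one. Choose $w\,dt$ weakly close to $\nu$, for instance a Fej\'er mean plus a small constant. The Toeplitz matrix of order $L+1$ of $\nu$ is positive definite. So that of $w$ has smallest eigenvalue at least some $\lambda>0$ depending only on $\Gamma$.

A progression of step $2\pi/\ell$ meets $[-\pi,\pi]$ in at most $L+1$ consecutive points. Applying Plancherel's theorem and grouping the frequencies into such progressions, we get
\begin{equation}\label{samp}
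\int|U(t)|^2w(t_0+t/\ell)\,dt\ge\lambda\|U\|_2^2
\end{equation}
for every $t_0$ and every $U\in L^2$ with Fourier support in $[-\pi,\pi]$. Such functions also satisfy $|U|\le\|U\|_2$ and $|U'|\le\pi\|U\|_2$.

Near $J$ the function $\kappa$ is constant. For real $u\in\mathcal H_N$ with $\int u^2W=1$ and for $E\in J$, put $U_N(t)=(N\rho(E))^{-1/2}u(E+t/N\rho(E))$. We claim that, uniformly in $u$, $E$ and bounded $t$,
\begin{equation}\label{chr}
U_N(0)^2\le\kappa/\lambda+o(1),\qquad (U_N(t)-U_N(0))^2\le\pi^2t^2\kappa/\lambda+o(1).
\end{equation}
Since $\|u\|_2\le C$, (G1) shows that any sequence $U_N$ is locally bounded and asymptotically equicontinuous. Pass to a subsequence along which $U_N\to U$ locally uniformly and $\theta(E)\to t_0$ modulo one. The rescaled kernel of $C^2P$ dominates $U_N\otimes U_N$ as a positive semidefinite kernel. Hence $U$ lies in the reproducing space of the sine kernel, and (\ref{samp}) applies to it. By Fatou's lemma the left side of (\ref{samp}) is at most $\kappa$. Thus $\|U\|_2^2\le\kappa/\lambda$, which proves (\ref{chr}).

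The levels form a determinantal process with kernel $\sqrt{W(x)W(y)}\,(\mathcal K_x,\mathcal K_y)$. Here $\mathcal K_x\in\mathcal H_N$ represents evaluation at $x$, and the inner product is that of $L^2(W)$. The Gram determinant of $\mathcal K_x,\mathcal K_y$ is at most $\|\mathcal K_x\|^2\|\mathcal K_x-\mathcal K_y\|^2$. In unfolded coordinates, (\ref{chr}) therefore bounds the correlation functions in $J$ by
\begin{align*}
R_1(s)&\le w(s/\ell)\,[\lambda^{-1}+o(1)],\\
R_2(s,t)&\le w(s/\ell)w(t/\ell)\,[\pi^2\lambda^{-2}(s-t)^2+o(1)]
\end{align*}
for bounded $s-t$.

Let $\vartheta\le1/\ell$ be smaller than half the minimal distance in $\Gamma$. The expected number of pairs of levels in $J$ within unfolded distance $\vartheta$ of a common site is at most $C_\Gamma\vartheta^2N+o(N)$. Choose $\vartheta$ so that $C_\Gamma\vartheta^2\le1/\ell$. Then choose $w$ so close to $\nu$ that the expected number of levels in $J$ farther than $\vartheta$ from all sites is at most $N/\ell+o(N)$.

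The density of the ensemble relative to the GUE is at most $e^{CN}$. By (G2), $J$ contains $N\int_J\rho+o(N)$ levels, with an error measured in $L^1$. It contains $(1+\frac1{2\ell})N\int_J\rho+O(1)$ sites. After we discard an expected number $O(N/\ell)+o(N)$ of levels and sites, with an absolute implied constant, the rest are matched at unfolded distance at most $1/\ell$.

By (\ref{det}), discarding a point changes $\langle e^{-X_E(g)}\rangle_I$ by at most $C_{g,I}/N$. Moving a point by an unfolded distance $1/\ell$ changes it by at most $C_{g,I}/N\ell$. Finally, the sites themselves have local statistics $\Pi_\Gamma$, since $\theta(E)$ becomes equidistributed modulo one. $\square$

\medskip
\noindent\textit{Proof of existence in Theorem 1.} Take a typical realization of $\Pi$ on $[0,\ell)$. By the ergodic theorem it has $\ell+o(\ell)$ points. Add or remove $o(\ell)$ points, and separate multiple points by shifts of at most $1/\ell$, so that exactly $L+1$ distinct points remain. Let $\Gamma_L$ be the periodic extension. The ergodic theorem gives $\E_{\Pi_{\Gamma_L}}e^{-X(g)}\to\E_\Pi e^{-X(g)}$ for all $g$ in our countable family.

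Apply Lemma 2 with $\Gamma_L$ and $J_L=[-2+1/L,2-1/L]$. For each $L$, two statements hold for all large $N$. First, $\delta_N(r_N)\le N^{-L}$, by Proposition 1 and $r_N/\log N\to\infty$. Second, the expectation in Lemma 2 is at most $(C_{g,I}+1)/\ell$ for each of the first $L$ pairs $(g,I)$ with $I$ interior to $J_L$. Let $L=L(N)\to\infty$ so slowly that both remain true. Then $V_N=Nx^2/2-\log W$ has the required properties. $\square$

\medskip
Now take $\Pi$ to be the Poisson process, but keep $L$ large and fixed. By Lemma 2 the statistics in $[-1,1]$ are not those of the sine process. By Proposition 1, $\delta_N(\lceil C\log N\rceil)\to0$ for a large constant $C$. This proves the second sentence of Theorem 2(a).

\section{AT AND BELOW THE THRESHOLD}

We now show that the local statistics of $H$ can be estimated from the spectrum of $H^{(r)}$. Given its spectrum $x$, an invariant matrix is $U^\dagger\operatorname{diag}(x)U$ with $U$ Haar distributed. We write $y$ for the spectrum of $H^{(r)}$ and $\E_x$ for the average over $U$.

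\subsection{Ratios of characteristic polynomials}

Let $p_x(z)=\prod_j(z-x_j)$. For non-real $w_1,\dots,w_k$ and $z_l\ne w_{l'}$ put
\[
Z_x=\det\Bigl[\frac{p_x(z_l)}{(z_l-w_{l'})\,p_x(w_{l'})}\Bigr]_{l,l'=1}^k .
\]
Such determinants are a standard tool in RMT \cite{BOS}.

\begin{lemma}
$\displaystyle\prod_l(-\partial_{w_l})^r\,\E_xZ_y=\prod_l\partial_{z_l}^r\,Z_x$.
\end{lemma}

\noindent\textit{Proof.} Submatrices are again invariant, so by iteration it suffices to treat $r=1$. By continuity we may assume $x_1<\dots<x_N$. Then $y$ has density $(N-1)!\,\Delta(y)/\Delta(x)$ on $\prod_j[x_j,x_{j+1}]$ \cite{bary}.

The error in the Lagrange interpolation of $1/(t-w)$ at the nodes $x$ is $p_x(t)/[(t-w)p_x(w)]$. By taking a Schur complement we see that $\Delta(x)Z_x$ is the determinant whose rows are
\[
\mathbf f(t)=\Bigl(1,t,\dots,t^{N-1},\frac1{t-w_1},\dots,\frac1{t-w_k}\Bigr),\qquad t=x_1,\dots,x_N,z_1,\dots,z_k .
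\]
Apply $\prod_l\partial_{z_l}$, and replace the rows $\mathbf f(x_{j+1})$ by the differences $\int_{x_j}^{x_{j+1}}\mathbf f'(y_j)\,dy_j$. Expand along the first column and use $\partial_t(t-w)^{-1}=-\partial_w(t-w)^{-1}$. The result is $(N-1)!\prod_l(-\partial_{w_l})\int\Delta(y)Z_y\,dy$. $\square$

\subsection{Recovering the moments}

\begin{proposition}
Consider invariant ensembles with $\delta_N(r)\to0$ for $r=\lceil c\log N\rceil$, where $c>0$. Let $g$ be real, with $\hat g$ smooth and supported in $[-b,b]$. Let $I$ be a window, $k\ge1$ and $B=b\max_I\rho$. Then
\[
Y(x):=\bigl\langle X_E(g)^k\bigr\rangle_I\longrightarrow\E_{\rm sine}X(g)^k\quad\text{in probability}
\]
in each of the following cases, for suitable positive constants $B_0$ and $c_0$:

(i) $B\le B_0(c,k)$;

(ii) $0\notin I$ and $c\le c_0(I,b,k)$.
\end{proposition}

\noindent\textit{Proof. Step 1: parameters.} For $E\in I$, the boundary values $\mu=s_\rho(E\pm i0)=E/2\mp i\pi\rho(E)$ have modulus one. In case (i) put $v=\bar\mu$ and $a=1$. In case (ii) put $v=\operatorname{sgn}E$ and $a=\min_I|E|/2$. In both cases $|v|=1$ and $\re(v\mu)\ge a$. We choose constants $A,D\ge1$, with $\eta=13/A$, such that
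\begin{gather}
\eta\le a/2,\qquad D|\im v|\le A,\qquad aD/2-\log D-2>5k^2AB,\label{c1}\\
c\,[5k^2AB+k\eta-k\log(a-\eta)]\le1/5.\label{c2}
\end{gather}
In case (i), take $D=A$ large and then $B_0$ small. In case (ii), take $A=26/a$, then $D$ large, and then $c_0$ small. Put $h=Ar$.

\textit{Step 2: good spectra.} Let $I'$ be a window containing $I$ in its interior, and let
\[
\Omega=\{z:\re z\in I',\ h\le N|\im z|\le7kh\}.
\]
Call $x$ \emph{good} if $\sum x_j^2\le6N$ and $|s_x-s_\rho|\le8/A$ on $\Omega$. By interlacing, the counting functions of $x$ and $y$ differ by at most $r$. Integration by parts gives
\begin{equation}\label{inter}
|s_x(z)-s_y(z)|\le\frac{\pi r}{N|\im z|}\le\frac\pi A\qquad(z\in\Omega).
\end{equation}
Apply (G3) with $p=\log N$ on a net of mesh $N^{-3}$, and use the $N^2$-Lipschitz continuity of $s_x$ on $\Omega$. With probability tending to one, the GUE spectrum then satisfies $|s_x-s_\rho|\le1/A$ on $\Omega$. Couple $H$ and $G$ so that $H^{(r)}=G^{(r)}$ with probability tending to one. Two uses of (\ref{inter}) give the bound $8/A$ for $H$.

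Next choose three disjoint sets of $r$ indices. Every element of $H$ survives the deletion of at least one of them. Each of the three submatrices has squared Hilbert--Schmidt norm at most $2N$ with probability tending to one. Thus the spectra of both $H$ and $G$ are good with probability tending to one. In Steps 3--5, $x$ is a fixed good spectrum and all estimates are uniform in $x$.

\textit{Step 3: reduction to determinants.} The function $g$ is entire, and $|g(\zeta)|\le C_M(1+|\zeta|)^{-M}e^{b|\im\zeta|}$. Write the $l$-th factor of $X_E(g)^k$ as
\begin{equation}\label{cauchy}
X_E(g)=\frac1{2\pi i}\oint g(\rho(E)o_l)\,s_x(E+o_l/N)\,do_l ,
\end{equation}
where the contour consists of the lines $\im o_l=\pm5lh$. Restricting to $|\re o_l|\le N^{1/20}$ changes $Y(x)$ by $o(1)$. The product of the $k$ measures $|g(\rho(E)o_l)\,do_l|$ has mass at most $Ce^{5k^2Bh}$.

Fix $E$ and $o=(o_1,\dots,o_k)$. Let $\mu_l$ and $v_l$ belong to the half-plane of $o_l$. The rectangles
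\[
\Omega_l=\{\zeta:|\re\zeta|\le2N^{1/20},\ |\im(\zeta-o_l)|\le2h\}
\]
are at distance at least one from each other and from the real axis. For $\zeta_l,\omega_l\in\Omega_l$ and $\Lambda\subset\{1,\dots,k\}$ define
\[
\Xi_l=e^{-\mu_l(\zeta_l-\omega_l)}\frac{p_x(E+\zeta_l/N)}{p_x(E+\omega_l/N)},\qquad
F_x^\Lambda(\zeta,\omega)=\det\Bigl[\frac{\Xi_l-\delta_{ll'}}{\zeta_l-\omega_{l'}}\Bigr]_{l,l'\in\Lambda},
\]
with $F_x^\emptyset=1$. Define $F_y^\Lambda$ in the same way from $y$. The singularities at $\zeta_l=\omega_l$ are removable.

We have $\Xi_l=\exp\int_{\omega_l}^{\zeta_l}[s_x(E+u/N)-\mu_l]\,du$. By (\ref{inter}), for large $N$ the integrand has modulus at most $\eta$, both for $x$ and for every possible $y$. Hence each entry in row $l$ is at most $e^{\eta|\zeta_l-\omega_l|}$ in modulus, and
\begin{equation}\label{Fb}
|F_x^\Lambda|,\ |F_y^\Lambda|\le k!\prod_{l\in\Lambda}e^{\eta|\zeta_l-o_l|+\eta|\omega_l-o_l|}.
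\end{equation}

At $\zeta=\omega=o$ the diagonal entries are $s_x(E+o_l/N)-\mu_l$, and the others are $1/(o_l-o_{l'})$. Induction on the number of factors gives
\begin{equation}\label{tri}
\prod_{l=1}^ks_x(E+o_l/N)=\sum_\Lambda\beta_\Lambda F_x^\Lambda(o,o),
\end{equation}
where the $\beta_\Lambda$ do not depend on $x$ and $|\beta_\Lambda|\le C_k$.

Expand $e^{\sum_{l\in\Lambda}\mu_l(\zeta_l-\omega_l)}F_x^\Lambda$ in the terms $\delta_{ll'}$. Each summand is a constant multiple of a determinant $Z_x$ in some of the pairs $(\zeta_l,\omega_l)$, times functions of $\zeta_l-\omega_l$ in the other pairs. On the latter, $\partial_{\zeta_l}=-\partial_{\omega_l}$. Lemma 3 therefore gives
\begin{equation}\label{key}
\prod_{l\in\Lambda}(\mu_l-\partial_{\omega_l})^r\,\E_xF_y^\Lambda=\prod_{l\in\Lambda}(\mu_l+\partial_{\zeta_l})^rF_x^\Lambda .
\end{equation}

\textit{Step 4: the estimator.} We drop the index $l$. For $F$ holomorphic on the rectangle, put $\|F\|=\sup|F(\zeta)|e^{-\eta|\zeta-o|}$ and
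\[
\mathcal DF=(\mu-\partial)^rF(o),\qquad
\mathcal LF=v^r\int_0^{Dr}\frac{t^{r-1}}{(r-1)!}\,e^{-\mu vt}F(o-tv)\,dt .
\]
By (\ref{c1}), the rectangle contains the segment of integration and the discs of radius $r$ about its points. Cauchy's estimate for $e^{-\mu u}F(o+u)$ on $|u|=r$, and the gamma integral, give
\begin{equation}\label{norms}
\|\mathcal D\|\le r!\,r^{-r}e^{(1+\eta)r}\le3\sqrt r\,e^{\eta r},\qquad \|\mathcal L\|\le(a-\eta)^{-r}.
\end{equation}
Now apply Taylor's formula to $\Phi(u)=e^{\mu u}F(o+u)$, with base point $-Drv$. It reads
\[
\mathcal L(\mu+\partial)^rF=F(o)-\mathcal RF,\qquad \mathcal RF=\sum_{j<r}\frac{(Drv)^j}{j!}\,\Phi^{(j)}(-Drv).
\]
Cauchy's estimate gives $|\Phi^{(j)}(-Drv)|\le j!\,r^{-j}e^{2r-aDr/2}\|F\|$. Hence $\|\mathcal R\|\le rD^re^{2r-aDr/2}$.

Let $\widehat F^\Lambda(y)$ be the result of applying $\mathcal L$ in each $\zeta_l$ and $\mathcal D$ in each $\omega_l$ to $F_y^\Lambda$. By (\ref{key}), $\E_x\widehat F^\Lambda$ is obtained from $F_x^\Lambda(\cdot,o)$ by applying $F\mapsto F(o_l)-\mathcal RF$ in each variable. By (\ref{Fb}) it differs from $F_x^\Lambda(o,o)$ by $O(\|\mathcal R\|)$.

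Insert (\ref{tri}) into the product of the truncated integrals (\ref{cauchy}), replace $F_x^\Lambda(o,o)$ by $\widehat F^\Lambda(y)$, and average over $E\in I$. Call the real part of the result $\widehat Y(y)$. This function does not depend on $x$ or on the ensemble. By (\ref{c1}),
\begin{equation}\label{bias}
|\E_x\widehat Y(y)-Y(x)|\le Ce^{5k^2ABr}\,rD^re^{2r-aDr/2}+o(1)\longrightarrow0 .
\end{equation}

\textit{Step 5: variance.} With $t_j=N(y_j-E)$, the factors $\Xi_l$ formed from $y$ satisfy
\[
\partial_{y_j}\Xi_l=N\,\Xi_l\,\frac{\zeta_l-\omega_l}{(\zeta_l-t_j)(\omega_l-t_j)}.
\]
The numerator cancels the denominator of the diagonal entry. On $\Omega_l$ we have $|\zeta_l-\omega_l|\le CN^{1/20}$ and $|\zeta-t|^{-1}\le CN^{1/20}(1+t^2)^{-1/2}$ for real $t$. So $\partial_{y_j}F_y^\Lambda$ obeys (\ref{Fb}) with the extra factor $CN^{1+3/20}/(1+t_j^2)$. The average of $N/(1+t_j^2)$ over $E\in I$ is bounded. From (\ref{norms}) and (\ref{c2}) we obtain
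\[
\max_j|\partial_{y_j}\widehat Y|\le CN^{3/20}e^{5k^2Bh}\bigl[3\sqrt r\,e^{\eta r}(a-\eta)^{-r}\bigr]^k\le N^{7/20+o(1)}.
\]

Vary $U$ to $Ue^{t\Theta}$, where $\Theta$ is skew-Hermitian with unit Hilbert--Schmidt norm. In block notation, the derivative of $H^{(r)}=H_{11}$ is
\[
[H_{11},\Theta_{11}]+H_{12}\Theta_{21}-\Theta_{12}H_{21}.
\]
The commutator does not move the eigenvalues, and the rest has trace norm at most $2\|H_{12}\|_{\rm HS}$. Thus $|\nabla_U\widehat Y|\le2\|H_{12}\|_{\rm HS}\max_j|\partial_{y_j}\widehat Y|$. Moreover, $\E_x\|H_{12}\|_{\rm HS}^2\le(r/N)\sum x_j^2\le6r$. Haar measure on $U(N)$ satisfies the Poincar\'e inequality $\operatorname{Var}f\le CN^{-1}\E|\nabla f|^2$ \cite{meckes}. Therefore
\begin{equation}\label{var}
\operatorname{Var}_x\widehat Y\le N^{-3/10+o(1)}.
\end{equation}

\textit{Step 6: comparison.} By Step 2, (\ref{bias}) and (\ref{var}), $\widehat Y(y)-Y(x)\to0$ in probability for both $H$ and $G$. In our coupling they have the same $y$ with probability tending to one. So the difference of their values of $Y$ tends to zero in probability.

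For the GUE, (G1) and dominated convergence show that the joint moments of $X_E(g)$ and $X_{E'}(g)$ are bounded, and that for $E\ne E'$ they tend to those of two independent sine processes. Hence $Y\to\E_{\rm sine}X(g)^k$ in mean square for the GUE. $\square$

\subsection{Completion of the proofs}

\noindent\textit{Theorem 2(a).} If $r_N=o(\log N)$, then $\delta_N(\lceil c\log N\rceil)\to0$ for every $c>0$. In a window avoiding zero, case (ii) gives the convergence of all moments of $X_E(g)$ for every real $g$ with $\hat g\in C_c^\infty$. The limiting moments determine the law, because Hadamard's inequality gives
\[
\E_{\rm sine}e^{|X(g)|}\le\exp\int(e^{|g|}-1)<\infty .
\]
These $g$ are dense among the real Schwartz functions, so (\ref{def}) holds. For a window containing zero, remove a small neighbourhood of zero and use $0\le e^{-X_E(g)}\le1$. $\square$

\medskip
\noindent\textit{Theorem 2(b).} Suppose that
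\begin{equation}\label{band}
b\max_I\rho\le\min\{B_0(c,k),B_0(c,2k)\}.
\end{equation}
By case (i), the moments of orders $k$ and $2k$ converge to their sine values. The latter provides uniform integrability, so $\E_\Pi X(g)^k=\E_{\rm sine}X(g)^k$. Since $\rho<1$, one can choose $b$ depending only on $c$ and $k$. For small $b$ and $g\ne0$ it follows that
\[
\operatorname{Var}_\Pi X(g)=\frac1{2\pi}\int\frac{|\xi|}{2\pi}|\hat g(\xi)|^2d\xi<\frac1{2\pi}\int|\hat g(\xi)|^2d\xi .
\]
The right side is the Poisson variance. $\square$

\medskip
\noindent\textit{Necessity in Theorem 1.} If $r_N/\log N\not\to\infty$, then $r_N\le c\log N$ along a subsequence, and the preceding arguments apply along it. By assumption the statistics are $\Pi$ in every window. Given any $b$ and $k$, choose $I$ so close to the edge of the spectrum that (\ref{band}) holds. Thus $X(g)$ has the same moments, and hence the same law, under $\Pi$ and under the sine process whenever $\hat g\in C_c^\infty$. Both processes have unit density, so approximation in $L^1$ extends this to all $g\in C_c^\infty$. Then $\Pi$ is the sine process, a contradiction. $\square$

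\section{CONCLUSION}

In the unitary class, very little independence has to be given up to leave the Wigner statistics. An invariant matrix can coincide with a GUE matrix outside $r_N$ rows and columns, with probability tending to one, and still have a Poisson spectrum. This is possible exactly when $r_N/\log N\to\infty$, and the same condition governs every other ergodic statistics that differs from the sine process and holds throughout the bulk. Multiplying both matrices by the random scale $\sigma$ transfers the construction to non-extensive RMT. Altering $r_N$ rows and columns of a Tsallis unitary matrix then gives, with probability tending to one, a sample of an invariant ensemble whose levels, divided by $\sigma$, are Poissonian.

The potentials used here depend on $N$ and oscillate on the scale of the level spacing, so they establish what is possible and are not proposed as physical models. Our results concern closeness to the GUE in total variation. We make no claim that the construction can be carried out with exactly independent elements. Lemmas 1 and 3 are special to the unitary class, and we have not determined the threshold for the orthogonal and symplectic classes.

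\end{document}
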